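\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tlo}{\underline{t}}
\newcommand{\thi}{\overline{t}}
\newcommand{\bK}{\mathbf{K}}

\title{On the Swapping Capacity of a Many-Memory Repeater Chain with Classical Communication Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the swapping capacity of a repeater chain in the limit of many memories per link. This is the largest end-to-end (E2E) entanglement throughput at a required minimum fidelity. Swaps are probabilistic, their outcomes travel at finite speed, the end nodes wait for all outcomes, and neither purification nor error correction is used. Links and repeaters may be heterogeneous. We give a linear program over swap times that bounds every causal policy for any number of memories. The bound is attained as the number of memories grows, except possibly at countably many fidelity thresholds. We then evaluate it for $n$ identical links with Markovian memories and swap success probability $q<1$. There, the fidelity requirement limits the total holding time of all qubits of an E2E pair to some multiple $\beta$ of the E2E latency. For fixed $\beta\in(2r,2r+2)$ with $r$ a positive integer, the capacity per memory is $\exp(-\Theta(n^{1/r}))$. Polynomial decay needs $\beta$ of order at least $\log n$, and we find the exact exponent when $\beta$ is proportional to $\log n$.
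\end{abstract}

\section{Introduction}
A repeater chain creates end-to-end (E2E) entanglement by generating entangled pairs on short links and joining them by entanglement swapping. Stored qubits decohere, so a fidelity requirement limits how long they may wait. Mai \emph{et al.}~\cite{mai} called the resulting trade-off between throughput and minimum fidelity the \emph{swapping capacity}. They approximated it for one repeater operated with maximum holding times, and left multi-repeater paths and general topologies open.

With several repeaters, qubits wait for information as well as for partners. A repeater that waits for the outcomes of other swaps can avoid joining a good pair to one that is already lost. If nobody waits, all $n-1$ swaps on a chain of $n$ links must succeed together, and the throughput is exponentially small. The doubling scheme achieves polynomial throughput, but its qubits are held for a total of about $\log_2 n$ E2E latencies. Adding memories shortens the wait for a partner. It does not shorten the wait for a signal.

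\noindent\underline{\bf Motivation for This Study:}
Many protocols lie between these extremes. A repeater may act on partial information, hear from one side only, or adapt its timing and the swapping order to what it has seen. Evaluating particular protocols cannot show how much all this freedom is worth. A capacity theorem needs an upper bound for every policy that respects the signalling delays, and a policy that meets it.

\noindent\underline{\bf Summary of Contributions:}
Throughout, swapping is the only quantum operation at the repeaters, and the end nodes keep their qubits until all swap outcomes reach them.

First, we assign to each vector of swap times an explicit cost in memory time on each link. A swap is paid for by exactly those links that lie between the nearest nodes, one on each side, that learn its outcome before acting. We prove that the resulting linear program bounds the throughput of every causal policy on a heterogeneous chain, for any number of memories (Theorem~\ref{thm:cap}(a)).

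Second, we show that the bound is attained in the many-memory limit, apart from at most countably many fidelity thresholds, by policies whose swap times are fixed in advance (Theorem~\ref{thm:cap}(b)). Both results extend to networks of any topology whose routes are shortest paths for classical signals (Corollary~\ref{cor:net}).

Third, we solve the program asymptotically for homogeneous chains with Markovian memories and swap success probability $q<1$ (Theorem~\ref{thm:scale}). Suppose the total holding time may be $\beta$ E2E latencies. For fixed $\beta\in(2r,2r+2)$, $r=1,2,\dots$, the capacity per memory is $\exp(-\Theta(n^{1/r}))$. Each additional round trip of holding time thus raises $r$ by one. For $\beta=\sigma\log_2n$ the capacity is polynomial in $n$, with an exponent that we determine for all $\sigma>0$.

Section~II reviews related work and Section~III states the model. Section~IV proves the capacity theorem, and Section~V treats long chains. Section~VI compares some schedules, and Section~VII concludes.

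\vspace{3pt}\noindent\textbf{Notation:} $x^+=\max(x,0)$ for a time difference $x$. The indicator of an event $G$ is $\one_G$, and $H_2$ is the binary entropy in bits.

\section{Related Work}
The queueing models in~\cite{mai}, and their extension to probabilistic and mean fidelity constraints in~\cite{mai2}, concern one repeater. We use their multiplexed link model and their noise model. For longer paths, swapping orders are commonly described and optimized as binary trees~\cite{ghader,mai3}, the standard example being doubling~\cite{briegel}.

Dai, Peng and Win~\cite{dai} characterize the optimal distribution rate with probabilistic swaps by a linear program, and \cite{gu} adds a fidelity constraint for time-independent noise. In these models, waiting for an outcome is free, so every swap can be fully informed. Theorem~\ref{thm:cap} is the counterpart of their result when waiting costs fidelity and memory time. Optimal policies for short chains have also been computed from Markov decision processes, with instantaneous global knowledge~\cite{inesta} or with restart delays~\cite{shchukin}.

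Swapping without waiting for outcomes goes back at least to the blind mode of~\cite{hartmann}. The closest work on the resulting trade-off is by Razavi, Piani and L\"utkenhaus~\cite{razavi}. They analyze \emph{partial nesting} with many memories: the first levels follow the doubling scheme and all remaining swaps are simultaneous. Haldar \emph{et al.}~\cite{haldar} propose and evaluate quasi-local policies for multiplexed chains. Benito D\'iaz \emph{et al.}~\cite{benito} compare the total memory exposure of parallel, binary-tree and two-stage schedules without multiplexing. They ask about the multiplexed case, and whether reactive policies gain enough to repay their signalling delays. These three works study specific protocol families and give no bound over all causal policies. The two-stage schedule of~\cite{benito} is the idea behind the case $r=2$ of our Lemma~\ref{lem:dary}.

For schedules given by trees, the combinatorial problem in Section~V is close to the trade-off between depth and weight of spanning trees on a line. Dinitz, Elkin and Solomon~\cite{des} showed that this trade-off has the form $r$ versus $rn^{1/r}$, up to constant factors. Our schedules need not be trees, and we need the exact constant in the weight because it enters the exponent. Our argument uses a discrete form of the classical fact that billiard motion preserves phase-space volume.

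\section{Network Model and Problem Formulation}
The chain has nodes $0,\dots,n$ with $n\ge2$, of which $1,\dots,n-1$ are repeaters. Link $i$ joins nodes $i$ and $i+1$ and has one-way latency $\ell_i>0$. With $x_j=\sum_{i<j}\ell_i$, a message from node $k$ to node $j$ takes time $|x_j-x_k|$.

\subsection{Assumptions and Setup}
{\bf A1.} Link $i$ has $K_i$ \emph{slots}, each consisting of one memory at either end. All slots are free at time $0$. Each slot has an independent Poisson clock of rate $\lambda_i$, and a free slot may be switched on or off. A slot that is on at a tick receives an elementary pair. The pair is heralded at both ends at that instant, when both qubits have age $\tau_i$. The slot is occupied until both qubits have been \emph{released}, that is, swapped, discarded or consumed. It becomes free after a further reset delay $D_i\ge\ell_i$.

{\bf A2.} Repeater $k$ may start swaps at any time, each on one stored qubit of link $k-1$ and one of link $k$. The qubits are released at the start, and the outcome is known at $k$ after time $T_k>0$. A swap succeeds with probability $q_k\in(0,1]$. Formally, each tick on link $k$ carries an independent Bernoulli$(q_k)$ \emph{coin}, which decides the swap at node $k$ that uses the pair made at this tick.

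{\bf A3.} A policy may be randomized and adaptive, but it is \emph{causal}. Its decisions up to time $s$ do not depend on ticks after $s$. If a swap starts at node $k$ at time $t$, then flipping its coin, with all other randomness fixed, changes no herald, swap attempt or release at any node $j$ before time $t+T_k+|x_j-x_k|$.

{\bf A4.} A \emph{thread} is a sequence of pairs on consecutive links joined by attempted swaps. An E2E pair is \emph{delivered} when a thread spans the chain, all its swaps have succeeded, and both end nodes have consumed their qubits. An end node may consume its qubit only once the outcomes of all these swaps have reached it.

Any centralized or distributed protocol whose messages obey the latencies satisfies {\bf A3}.

\subsection{Schedules and E2E Fidelity}
Under the noise model of~\cite{mai}, a delivered pair has fidelity $(1+v(1+2w))/4$. Here $v$ and $w$ are products of fixed error parameters and of the depolarizing and dephasing factors of the $2n$ qubits at their ages on release. We use only that the fidelity is a continuous function of these ages and is nonincreasing in each.

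Let $t=(t_0,\dots,t_n)$ list the times at which the nodes release their qubits of a thread. Node $j$ \emph{hears} repeater $k$ if
\begin{equation}\label{eq:hear}
t_j\ge t_k+T_k+|x_j-x_k|.
\end{equation}
No repeater hears itself. A \emph{schedule} is a vector $t\in\mathbb{R}^{n+1}$ in which nodes $0$ and $n$ hear every repeater. By {\bf A4}, every delivered pair has a schedule. Write
\[
\tlo_i=\min(t_i,t_{i+1}),\qquad \thi_i=\max(t_i,t_{i+1}).
\]
The pair on link $i$ is heralded no later than $\tlo_i$. Its qubits are therefore released at ages at least $\tau_i+(t_i-t_{i+1})^+$ and $\tau_i+(t_{i+1}-t_i)^+$. Let $f(t)$ be the fidelity at these minimal ages. A pair delivered with schedule $t$ has fidelity at most $f(t)$.

\subsection{Problem Formulation}
Let $\bar N(H)$ be the expected number of pairs of fidelity at least $F$ that a policy delivers by time $H$. Its throughput is $\limsup_{H\to\infty}\bar N(H)/H$. The swapping capacity $R^*(\bK,F)$ is the supremum of the throughput over all causal policies, where $\bK=(K_0,\dots,K_{n-1})$.

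\section{E2E Swapping Capacity}

\subsection{The Cost of a Schedule}
Fix a schedule $t$. For a repeater $k$, let $L(k)<k$ and $R(k)>k$ be the nearest nodes on each side that hear $k$. Define
\[
B_i(t)=\{k: L(k)\le i<R(k)\}.
\]
Thus $k\in B_i(t)$ if and only if no node between repeater $k$ and link $i$ hears $k$. The outcome at $k$ has reached both ends of link $i$ at time
\[
\theta_{k,i}=t_k+T_k+\max(|x_k-x_i|,|x_k-x_{i+1}|).
\]
Set
\begin{align}
c_i(t)&=\prod_{k\in B_i(t)}q_k^{-1},\qquad
c_i(t,s)=\prod_{\substack{k\in B_i(t)\\ \theta_{k,i}>s}}q_k^{-1},\nonumber\\
m_i(t)&=(\lambda_i^{-1}+D_i)\,c_i(t)+\int_{\tlo_i}^{\thi_i}c_i(t,s)\,ds.\label{eq:cost}
\end{align}
We will see that, per delivered pair, link $i$ must generate $c_i(t)$ pairs and must still hold $c_i(t,s)$ of them at time $s\in[\tlo_i,\thi_i)$. The slot time that it spends is then $m_i(t)$.

If $k\in B_i(t)$, the endpoint of link $i$ nearer to $k$ does not hear $k$, so its release time is smaller than $\theta_{k,i}$. Hence
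\begin{equation}\label{eq:early}
c_i(t,s)=c_i(t)\quad\text{for } s\le\tlo_i.
\end{equation}

As an example, take $n=4$ with common $\ell$ and $T$.
\begin{itemize}
\item If $t_1=t_2=t_3$, then every $c_i$ equals $1/(q_1q_2q_3)$.
\item Doubling has $(t_1,t_2,t_3)=(0,\ell+T,0)$. It gives $c_0=c_1=1/(q_1q_2)$ and $c_2=c_3=1/(q_2q_3)$.
\item If $(t_1,t_2,t_3)=(\ell+T,0,0)$, node $1$ hears node $2$ but not node $3$. Then $c_0=1/(q_1q_3)$, and the other $c_i$ equal $1/(q_1q_2q_3)$. No binary swapping tree has these costs.
\end{itemize}

Let $C(\bK,F)$ be the value of the linear program
\begin{equation}\label{eq:lp}
\sup\Big\{\sum_t y_t\ \Big|\ \sum_t y_t\,m_i(t)\le K_i\ \text{for all } i\Big\},
\end{equation}
where $y\ge0$ is supported on finitely many schedules with $f(t)\ge F$. It is zero if there is no such schedule.

\begin{theorem}\label{thm:cap}
Assume {\bf A1}--{\bf A4}.

(a) $R^*(\bK,F)\le C(\bK,F)$ for all $\bK$ and $F$.

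(b) For every $F'>F$,
\[
\liminf_{\kappa\to\infty}R^*(\kappa\bK,F)/\kappa\ge C(\bK,F').
\]
Consequently, $R^*(\kappa\bK,F)/\kappa\to C(\bK,F)$ for all but at most countably many $F$.
\end{theorem}

The last statement follows because $C(\kappa\bK,F)=\kappa C(\bK,F)$ and $C$ is monotone in $F$. We prove (a) and (b) in the next two subsections.

\subsection{Upper Bound for All Causal Policies}
The schedule of a thread can depend on swap outcomes, so we cannot condition on it and then multiply success probabilities. We instead reveal the thread in an order that makes each relevant coin independent of what has been revealed.

\begin{lemma}\label{lem:mart}
Condition on all clocks and on the policy's own randomness. Fix a tick on link $i$ and a time $s$ not before it. Let $O_s$ be the event that the tick makes a pair $e$ and that some qubit of $e$ is not released before $s$. Let $V$ be the event that $e$ belongs to a delivered thread, and let $t$ be the schedule of that thread. Then
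\[
\E[\one_{O_s\cap V}\,c_i(t,s)]\le\Pr(O_s).
\]
\end{lemma}

\begin{proof}
Explore the thread of $e$, starting from the interval $[i,i+1]$. When the explored part spans $[a,b]$, consider the swaps, if any, that use its outer qubits at $a$ and at $b$. Add the one that starts first, together with the new pair that it attaches. Break ties to the left, and stop if neither swap exists. This gives swaps $Y_1,Y_2,\dots$, at most $n-1$ in all, regardless of their success.

Let $Y_p$ start at node $k$ at time $t_k$. Call it \emph{hidden} if $\theta_{k,i}>s$ and no swap of the thread between node $k$ and link $i$ hears it in the sense of~\eqref{eq:hear}. This property is determined by $Y_1,\dots,Y_p$. Put $Z_0=\one_{O_s}$. If $Y_p$ exists, is hidden and has coin value $\omega\in\{0,1\}$, put $Z_p=Z_{p-1}\,\omega/q_k$. Otherwise put $Z_p=Z_{p-1}$. On $O_s\cap V$ we have $Z_{n-1}=c_i(t,s)$, so it suffices to prove $\E Z_p=\E Z_{p-1}$.

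Fix a coin $g$ at a node $k$. Let $G$ be the event that $O_s$ holds and that $Y_p$ exists, is hidden and uses $g$. We claim that flipping $g$ maps $G$ into itself and preserves $Z_{p-1}$ there.

Suppose that $G$ holds and $k\le i$; the case $k>i$ is symmetric. For $j\ge k$, let $\phi_j=t_k+T_k+x_j-x_k$. By {\bf A3}, the flip changes nothing at node $j$ before $\phi_j$. Since $Y_p$ is hidden, the swap of the thread at each node $a\in[k,i]$ starts at a time $t_a<\phi_a$. All these swap attempts are therefore unchanged. So are the herald of $e$ and the release of its qubit at node $i$. Since $s<\theta_{k,i}=\phi_{i+1}$, the flip also does not change whether the other qubit of $e$ is released before $s$. Thus $O_s$ still holds.

In each of the first $p$ steps, the left endpoint $a$ lies in $[k,i]$. The step compares $t_a$ with the start of the swap at the right endpoint $b$. Because $t_a<\phi_a<\phi_b$, the swaps at $b$ that start by time $t_a$ are the same before and after the flip. By induction, every one of these steps selects the same swap. Hence $Y_1,\dots,Y_p$ are unchanged. The first $p-1$ of them use coins other than $g$, and the claim follows.

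Flipping is an involution, so $\one_GZ_{p-1}$ does not depend on coin $g$. Therefore $\E[\one_GZ_p]=\E[\one_GZ_{p-1}]$. The events $G$ for the countably many coins are disjoint, and $Z_p=Z_{p-1}$ outside their union. Summing over $g$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cap}(a)]
Fix a policy and a horizon $H$. On link $i$ during $[0,H]$, let $N_i$ be the number of pairs generated. Let $U_i$ and $W_i$ be the total times that slots spend switched on and occupied, respectively. Only the last pair in each slot can have an unfinished reset, so
\[
U_i+D_iN_i+W_i\le K_i(H+D_i).
\]
The policy does not anticipate the clocks, so $\E N_i=\lambda_i\E U_i$.

Let $\sum'$ denote the sum over the schedules of the pairs delivered by time $H$ with fidelity at least $F$. Apply Lemma~\ref{lem:mart} with $s$ equal to the time of the tick, and sum over the ticks in $[0,H]$. By~\eqref{eq:early}, this gives $\E\sum'c_i(t)\le\E N_i$.

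Next integrate the lemma over $s$ from the time of the tick to $H$, and sum over the ticks again. On $V$, the event $O_s$ holds for all $s\in[\tlo_i,\thi_i]$. We obtain
\[
\E{\sum}'\int_{\tlo_i}^{\thi_i}c_i(t,s)\,ds\le\E W_i.
\]
Together, these bounds give $\E\sum'm_i(t)\le K_i(H+D_i)$.

Suppose $\bar N(H)>0$, and write $m=(m_0,\dots,m_{n-1})$. Then $\E\sum'm(t)/\bar N(H)$ is the mean of a probability distribution on $\{m(t):f(t)\ge F\}\subset\mathbb{R}^n$. In finite dimension, such a mean is a convex combination of finitely many points of the set. Multiplying the weights of this combination by $\bar N(H)/(H+\max_iD_i)$ gives a feasible point of~\eqref{eq:lp}. Thus $\bar N(H)\le(H+\max_iD_i)\,C(\bK,F)$.
\end{proof}

\subsection{Attaining the Bound}
A \emph{round} with schedule $t$ uses a batch of pairs on each link $i$, all heralded by time $\tlo_i$. It follows three rules.
\begin{enumerate}
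\item When the outcomes at repeater $k$ reach $R(k)$, that node \emph{tests} its left qubits. It discards each one whose thread does not contain a successful swap at $k$. Node $L(k)$ tests its right qubits in the same way.
\item At time $t_j$, after all its tests, repeater $j$ pairs its remaining left and right qubits in order of heralding and swaps them. It discards the \emph{surplus} on the larger side. It announces the pairing at once, and the outcomes when they are known.
\item The end nodes consume their remaining qubits at times $t_0$ and $t_n$.
\end{enumerate}
The tests use only available information. Indeed, a node $u\in[k,R(k))$ does not hear $k$, so with $j=R(k)$,
\begin{equation}\label{eq:pairing}
t_u+x_j-x_u<t_k+T_k+x_j-x_k=\theta_{k,j-1}.
\end{equation}
The pairing at $u$ thus reaches $j$ before the outcomes at $k$ do.

Below, $o(M)$ denotes a random quantity whose ratio to $M$ tends to zero in probability as $M\to\infty$.

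\begin{lemma}\label{lem:round}
Suppose that the batches are independent of the swap outcomes and that link $i$ has $Mc_i(t)+o(M)$ pairs. Let $j$ be an endpoint of link $i$, and let $s\in[\tlo_i,t_j]$. Then $Mc_i(t,s)+o(M)$ qubits of link $i$ pass all tests made at $j$ up to time $s$. The round delivers $M+o(M)$ E2E pairs.
\end{lemma}

\begin{proof}
Take $i=j-1$; the other case is symmetric. Let
\[
A=\{k:R(k)=j,\ \theta_{k,j-1}\le s\}
\]
be the set of repeaters tested by time $s$. Any $k\in B_{j-1}(t)$ with $R(k)\ne j$ is not heard by $j$, so it has $\theta_{k,j-1}>t_j\ge s$. Hence
\begin{equation}\label{eq:filter}
c_{j-1}(t,s)=c_{j-1}(t)\prod_{k\in A}q_k.
\end{equation}
For a repeater $j$, this identity and its mirror image give
\[
c_{j-1}(t,t_j)=\prod_{k:\,L(k)<j<R(k)}q_k^{-1}=c_j(t,t_j).
\]
So once the first assertion holds on both sides of a repeater, its surplus is $o(M)$.

We use induction over the nodes in order of increasing $t_j$. If $A$ is empty, there is nothing to prove. Otherwise, let $G_u$ be the set of threads that extend leftwards from link $j-1$ at least to link $u$ and have successful swaps at all $k\in A$ with $k>u$. Then $|G_{j-1}|=Mc_{j-1}(t)+o(M)$, and the quantity we need is $|G_{\min A-1}|$. By~\eqref{eq:filter}, it suffices to show for $\min A\le u<j$ that
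\begin{equation}\label{eq:step}
|G_{u-1}|=\begin{cases}q_u|G_u|+o(M),&u\in A,\\ |G_u|+o(M),&u\notin A.\end{cases}
\end{equation}
For these $u$, inequality~\eqref{eq:pairing} with $k=\min A$ gives
\begin{equation}\label{eq:past}
t_u+x_j-x_u<s\le t_j.
\end{equation}

We first show that every thread in $G_u$ passes all tests on the right side of $u$. Let $L(k)=u$. Since $u$ hears $k$, \eqref{eq:past} and the triangle inequality give
\[
t_j\ge s>t_k+T_k+|x_j-x_k|.
\]
This excludes $k=j$. It also excludes $k>j$, because $j$ would then be a node nearer than $u$ that hears $k$. So $u<k<j$ and $R(k)\le j$. If $R(k)=j$, then $k\in A$, and the swap of the thread at $k$ succeeded by the definition of $G_u$. If $R(k)<j$, the thread was swapped at $R(k)$, so it passed the test for $k$ there. In both cases it passes the test for $k$ at $u$.

By~\eqref{eq:past} and induction, the surplus at $u$ is $o(M)$. Thus all but $o(M)$ threads of $G_u$ are swapped at $u$, which proves~\eqref{eq:step} for $u\notin A$. If $u\in A$, none of the nodes $u,\dots,j-1$ hears $u$, so their pairings do not depend on the outcomes at $u$. The set of swaps at $u$ on threads of $G_u$ is therefore independent of those outcomes. The law of large numbers now gives~\eqref{eq:step}.

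Finally, take $j=n$ and $s=t_n$. Now \eqref{eq:past}, and hence \eqref{eq:step}, holds for every repeater $u$. Since $c_{n-1}(t,t_n)=1$, we get $|G_0|=M+o(M)$. A thread in $G_0$ spans the chain and has passed the test for each $k$ at $R(k)$. All its swaps have therefore succeeded, and neither end node discards it. Conversely, every delivered thread lies in $G_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cap}(b)]
Assume $C(\bK,F')>0$. Choose finitely many schedules with $f(t)\ge F'$ and weights $y_t>0$ that satisfy the constraints of~\eqref{eq:lp} strictly. The sum $\sum_ty_t$ can be arbitrarily close to $C(\bK,F')$. Shift each schedule so that its times are nonnegative. Choose $\delta>0$ so small that adding $\delta$ to all ages keeps each fidelity at least $F$, and that
\begin{equation}\label{eq:slack}
\sum_ty_t\big(m_i(t)+2\delta c_i(t)\big)<K_i\quad\text{for all }i.
\end{equation}

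Fix an integer $P$. An \emph{epoch} has one round for each chosen $t$ and each $p=1,\dots,P$, with all times of $t$ shifted by $p\delta$. The batch of this round on link $i$ is collected in the window of length $\delta$ that ends at $\tlo_i+p\delta$. During the window, $\lceil\kappa y_tc_i(t)/\lambda_i\rceil$ slots are kept switched on for the round. A slot that receives a pair is replaced at once by a free one. Both ends know which slots are free, because $D_i\ge\ell_i$.

Suppose first that free slots never run out. With $M=\kappa y_t\delta$, the batch sizes are independent Poisson variables with means $Mc_i(t)+O(1)$. By Lemma~\ref{lem:round}, the round delivers $M+o(\kappa)$ pairs, each of fidelity at least $F$.

We now count the slots in use. Let $g_i(s)=c_i(t,s-D_i)$ for $\tlo_i-\delta<s<\thi_i+D_i$, and $g_i(s)=0$ otherwise. By Lemma~\ref{lem:round} and~\eqref{eq:early}, the round keeps at most $Mg_i(s-p\delta)+o(\kappa)$ slots of link $i$ occupied or resetting at time $s$. The error is uniform in $s$, because there are finitely many tests. Since $g_i$ is nonincreasing on its support,
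\begin{align*}
\sum_p\delta\,g_i(s-p\delta)&\le\delta c_i(t)+\int g_i\\
&=m_i(t)-\lambda_i^{-1}c_i(t)+2\delta c_i(t).
\end{align*}
Add the slots that are switched on, sum over $t$, and apply~\eqref{eq:slack}. With probability tending to one, the epoch uses fewer than $\kappa K_i$ slots on every link $i$ at all times. On this event, the system with $\kappa K_i$ slots behaves like the unlimited one.

All slots are free again after time $P\delta+\Delta$, where $\Delta$ depends on neither $P$ nor $\kappa$. Repeating the epoch gives
\[
\liminf_{\kappa\to\infty}\frac{R^*(\kappa\bK,F)}{\kappa}\ge\frac{P\delta}{P\delta+\Delta}\sum_ty_t.
\]
Let $P\to\infty$.
\end{proof}

The policy just constructed adapts its pairings and discards, but not its swap times. In the many-memory limit, and outside the exceptional thresholds, reactive timing and reactive swapping orders therefore gain nothing over a mixture of fixed schedules.

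\subsection{More General Networks}
\begin{corollary}\label{cor:net}
Let the links form any finite graph, with the latency between two nodes equal to their shortest-path distance. Fix finitely many routes, each a shortest path with at least two links. Each route earns a given nonnegative reward per pair of fidelity at least $F$ delivered along it. Then Theorem~\ref{thm:cap} holds for the optimal reward rate. The program~\eqref{eq:lp} now has one variable per route and schedule, one constraint per link, and the total reward as its objective.
\end{corollary}

\begin{proof}
Use one coin for each possible swap, that is, for each node and each two ticks on different links at that node. In Lemma~\ref{lem:mart}, stop the exploration as soon as the explored thread is not a shortest path. Before every step that is taken, the distances between the nodes of the explored thread are those of a chain, so the flip argument is unchanged. A thread delivered on an allowed route is explored completely. In part (a), average the vector of link costs and reward in place of $m(t)$. In part (b), run separate rounds on each route.
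\end{proof}

In a tree network, every path is a shortest path, so no route is excluded on this ground.

\section{Maximizing the Throughput of a Long Chain for a Given Fidelity}

\subsection{Total Holding Time}
We now let all links and repeaters share the parameters $\ell,\lambda,D,\tau,T$ and $q\in(0,1)$, which stay fixed as $n$ grows. All memories dephase and depolarize exponentially at common rates. Then $f(t)$ depends only on the total age $2n\tau+S(t)$ of the qubits, where
\[
S(t)=\sum_{i=0}^{n-1}|t_{i+1}-t_i|
\]
is their total holding time. A fidelity requirement thus takes the form
\begin{equation}\label{eq:budget}
S(t)\le\beta n\ell.
\end{equation}
The budget $\beta$ is measured in units of the E2E latency $n\ell$, and we treat it as the parameter. Keeping $\beta$ and $F$ fixed on longer chains requires correspondingly better memories and gates.

Let $C_n(\beta)$ be the value of~\eqref{eq:lp} with all $K_i=1$ and with~\eqref{eq:budget} as the fidelity constraint. By Theorem~\ref{thm:cap}(a), no policy with $K$ slots per link exceeds $KC_n(\beta)$. The schedules built below satisfy~\eqref{eq:budget} strictly, so by Theorem~\ref{thm:cap}(b) their throughputs per slot are achievable as $K\to\infty$.

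For $\eta,\sigma>0$, put
\[
\Phi(\eta,\sigma)=\eta\,H_2\Big(\min\Big\{\frac12,\frac{\sigma}{2\eta}\Big\}\Big).
\]
This function is continuous, and it increases strictly from $0$ to $\infty$ in $\eta$. Let $\eta(\sigma)$ be the solution of $\Phi(\eta,\sigma)=1$. Then $\eta(\sigma)=1$ for $\sigma\ge1$, $\eta(\sigma)>1$ for $\sigma<1$, and $\eta(\sigma)\to\infty$ as $\sigma\to0$.

\begin{theorem}\label{thm:scale}
For the homogeneous chain, the following hold as $n\to\infty$.

(a) If $\beta<2$ is fixed, then $C_n(\beta)=0$ for large $n$.

(b) If $r\ge1$ is an integer and $\beta\in(2r,2r+2)$ is fixed, then
\[
C_n(\beta)=\exp\big(-\Theta(n^{1/r})\big).
\]

(c) If $\sigma>0$ is fixed and $\alpha=\log_2(1/q)$, then
\[
C_n(\sigma\log_2n)=n^{-\max\{1,\,\alpha\eta(\sigma)\}+o(1)}.
\]
In particular, if $\beta=o(\log n)$, then $C_n(\beta)$ decays faster than any power of $n$.
\end{theorem}

We first prove a bound for all schedules and then give two constructions.

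\subsection{A Bound for Every Schedule}
Call $h_i=|B_i(t)|$ the \emph{depth} of link $i$, so that $c_i(t)=q^{-h_i}$. An \emph{alternation} in a binary word is a pair of consecutive unequal letters. The number of binary words of length $h\ge1$ with at most $r$ alternations is
\[
N(h,r)=2\sum_{u=0}^{r}\binom{h-1}{u}\le2h^r.
\]
The standard entropy estimate for binomial sums gives
\begin{equation}\label{eq:entropy}
g^{-1}\log_2N(h,r)\to\Phi(\eta,\sigma)
\end{equation}
whenever $g\to\infty$, $h/g\to\eta$ and $2r/g\to\sigma$.

\begin{lemma}\label{lem:billiard}
For every schedule $t$, there are integers $\rho_0,\dots,\rho_{n-1}\ge0$ such that

(i) $2\ell\sum_i\rho_i\le S(t)$;

(ii) for all integers $h\ge1$ and $r\ge0$, at most $N(h,r)$ links have both $h_i\le h$ and $\rho_i\le r$.
\end{lemma}

\begin{proof}
Rescale time so that $\ell=1$. Regard node $k$ as a mirror that is removed just after time $t_k$. A \emph{token} moves along the chain at unit speed. If it reaches node $k$ at a time $s\le t_k$, it is reflected. Otherwise it passes, and it exits if $k$ is an end node. Every token exits eventually.

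Fix $\varphi\in[0,1)$, and let $s_i$ be the unique point of $\varphi+\mathbb{Z}$ in $(\tlo_i-1,\tlo_i]$. At time $s_i$, start two tokens across link $i$, one from each endpoint.

\emph{Counting reflections.} A \emph{state} consists of the node that a token leaves, its direction and its departure time. A state has at most one possible predecessor. If a token leaves node $k$ at a time $s\le t_k$, it arrived over the same link; if $s>t_k$, it arrived over the other link.

No token departs across link $i$ before $s_i$. Otherwise, it would have an earlier state on link $i$, then a still earlier one, and so on without ever having started. In particular, no token moves into the starting state of another. By tracing predecessors, we see that two tokens never share a state.

A crossing of link $i$ therefore ends at a time at least $s_i+1>\tlo_i$. It can end in a reflection only at the endpoint with the later release time, and only at a time in $(\tlo_i,\thi_i]\cap(\varphi+\mathbb{Z})$. At most one token does so at each such time. The number of these times has mean $\thi_i-\tlo_i$ when $\varphi$ is uniform. We can thus choose $\varphi$ so that there are at most $S(t)$ reflections in all. Let $\rho_i$ be the smaller number of reflections made by one of the two tokens started on link $i$. This proves (i).

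\emph{Encoding links by words.} Define two moves on an interval $[a,b]$ of nodes with $b-a\ge2$. Move $\mathsf L$ replaces $a$ by a node $k\in(a,b)$ that maximizes $t_k-k$. Move $\mathsf R$ replaces $b$ by a node $k\in(a,b)$ that maximizes $t_k+k$. Ties are broken by a fixed rule.

Suppose that a word of moves leads from $[0,n]$ to $[i,i+1]$. If a move $\mathsf L$ in it selects $k$ in $(a,b)$, then $k\le i$. No node $j\in(k,b)$ has $t_j-j>t_k-k$, so none of them hears $k$. Hence $R(k)\ge b>i$ and $k\in B_i(t)$. The same holds for moves $\mathsf R$. The selected nodes are distinct, so the word has length at most $h_i$.

We show that some such word has at most $\rho=\rho_i$ alternations. Follow the token that defines $\rho_i$. It starts at a node $k_0$, is reflected at $k_1,\dots,k_\rho$, and exits at $k_{\rho+1}$. Let $J_p$ be the interval with endpoints $k_p$ and $k_{p+1}$. A node that has been passed once is passed on every later visit, so $J_0\subseteq\dots\subseteq J_\rho$.

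The token leaves $k_p$ no later than $t_{k_p}$. If it then moves right, every node $j$ that it passes before its next reflection satisfies
\begin{equation}\label{eq:pass}
t_j-j<t_{k_p}-k_p.
\end{equation}
If it moves left, the corresponding inequality is $t_j+j<t_{k_p}+k_p$. In particular, if $k_\rho$ were a repeater, the exit node would not hear it. So $k_\rho$ is the other end node, and $J_\rho=[0,n]$.

For $1\le p\le\rho$, a possibly empty run of equal moves leads from $J_p$ to $J_{p-1}$. To see this, suppose $k_{p+1}\le k_{p-1}<k_p$; the other case is symmetric. By~\eqref{eq:pass}, a move $\mathsf L$ on $[a,k_p]$ with $a<k_{p-1}$ selects a node in $(a,k_{p-1}]$. Repeated moves $\mathsf L$ therefore reach $[k_{p-1},k_p]$ exactly. Lastly, link $i$ is the link of $J_0$ next to $k_0$. One more run, which moves the other endpoint of $J_0$, reaches it. The whole word has at most $\rho+1$ runs, and so at most $\rho$ alternations.

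No move applies to a single link, so the word of one link is never a prefix of the word of another. Extend each word of length at most $h$ to length $h$ by repeating its last letter. The extended words are distinct and have no new alternations. This proves (ii).
\end{proof}

\begin{corollary}\label{cor:finite}
Let $h\ge1$ and $r\ge0$ be integers such that
\[
\nu:=1-\frac{\beta}{2r+2}-\frac{N(h,r)}{n}>0.
\]
Then $C_n(\beta)\le\lambda q^{h+1}/\nu$.
\end{corollary}

\begin{proof}
Let $t$ satisfy~\eqref{eq:budget}. By Lemma~\ref{lem:billiard}(i), at most $\beta n/(2r+2)$ links have $\rho_i>r$. By (ii), at least $\nu n$ links then have depth greater than $h$. Hence $\sum_im_i(t)\ge\nu n\,q^{-h-1}/\lambda$. Add the $n$ constraints of~\eqref{eq:lp}.
\end{proof}

\subsection{Two Families of Schedules}
The first family swaps in $r$ stages of simultaneous swaps.

\begin{lemma}\label{lem:dary}
For fixed $r\ge1$, there are schedules with $S(t)\le2rn\ell+o(n)$ and $h_i\le rn^{1/r}$ for all $i$.
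\end{lemma}

\begin{proof}
Let $d=\lceil n^{1/r}\rceil$. The \emph{level} of repeater $k$ is the largest $p$ such that $d^p$ divides $k$. It is at most $r-1$. A repeater of level $p$ swaps at time
\[
t_k=(d^p-1)\ell+pT.
\]
Put $t_0=t_n=(n+d^{r-1})\ell+rT$, so that the end nodes hear every repeater.

Cut the chain into blocks at the multiples of $d^{p+1}$. A repeater of level $p$ is at most $d^{p+1}-d^p$ links from either end of its block, so both ends hear it. It thus belongs to $B_i(t)$ only for links $i$ of its own block. A block contains at most $d-1$ repeaters of level $p$, whence $h_i\le r(d-1)\le rn^{1/r}$.

Fewer than $n/d^p$ repeaters have level at least $p$. Therefore
\[
\sum_{k=1}^{n-1}t_k\le\sum_{p=1}^{r-1}\frac{n}{d^p}\,(d^p\ell+T)=(r-1)n\ell+o(n).
\]
Since $S(t)\le t_0+t_n+2\sum_{k=1}^{n-1}t_k$, the bound on $S(t)$ follows.
\end{proof}

The second family comes from binary trees whose leaves are the links and whose internal vertices are the repeaters, in their order along the chain. For a repeater $k$ with parent $j$, set $t_k=t_j-T-|j-k|\ell$. The end nodes release their qubits as soon as they hear the root.

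Let $z_i$ be the number of alternations in the left/right word that leads from the root to leaf $i$. Let $n_k$ be the number of leaves below $k$. Let $d_k$ be the number of repeaters on the path from the root to $k$, both included.

\begin{lemma}\label{lem:tree}
The schedule of a binary tree of height at most $h$ satisfies
\begin{align*}
S(t)&=n\ell+2(n-1)T+2\ell\sum_iz_i,\\
\max_im_i(t)&=O\big(h^2\max_kn_kq^{-d_k}\big).
\end{align*}
\end{lemma}

\begin{proof}
Suppose that leaf $i$ is a left child, so that its parent is $k_1=i+1$. Let $k_1,\dots,k_p$ be the maximal path on which each vertex is the left child of the next. Either $k_p$ is the right child of node $i$, or $k_p$ is the root and $i=0$. In both cases,
\[
t_i-t_{i+1}=pT+\ell+2(k_p-k_1)\ell.
\]
The mirror formula holds for leaves that are right children. Each repeater lies on exactly two of these paths, and each tree edge between two repeaters lies on exactly one. Hence $S(t)$ equals $n\ell+2(n-1)T$ plus $2\ell$ times the total number of links spanned by such edges. The edge from a repeater to its left child spans exactly the leaves in the right subtree of that child, and symmetrically for a right child. So link $i$ is spanned $z_i$ times, which proves the first formula.

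The subtree of $k$ covers an interval whose endpoints are ancestors of $k$ or end nodes. They hear $k$, while the descendants of $k$ do not. Thus $B_i(t)$ is the set of ancestors of leaf $i$, and $c_i(t)\le\max_kq^{-d_k}$. By considering the deepest ancestor with $\theta_{k,i}>s$, we also get
\[
c_i(t,s)\le1+\sum_{k\in B_i(t)}q^{-d_k}\one_{\{s<\theta_{k,i}\}}.
\]
Adding the delays along the tree path gives $\theta_{k,i}-\tlo_i\le h(T+n_k\ell)$ and $\thi_i-\tlo_i\le h(T+n\ell)$. Substitution in~\eqref{eq:cost} proves the second formula.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:scale}}
Node $0$ hears repeater $n-1$, and node $n$ hears repeater $1$. Adding these two instances of~\eqref{eq:hear} gives
\begin{equation}\label{eq:ends}
(t_0-t_1)+(t_n-t_{n-1})\ge2(n-1)\ell.
\end{equation}
This proves (a).

For (b), let $\varepsilon=1-\beta/(2r+2)>0$ and $h=\lfloor(\varepsilon n/4)^{1/r}\rfloor$. For large $n$, we have $h\ge1$ and $N(h,r)\le\varepsilon n/2$, so Corollary~\ref{cor:finite} applies with $\nu\ge\varepsilon/2$. Also, the schedule of Lemma~\ref{lem:dary} satisfies~\eqref{eq:budget} strictly, and it has $m_i(t)\le(\lambda^{-1}+D+S(t))\,c_i(t)$. Therefore
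\[
\frac{q^{\,rn^{1/r}}}{\lambda^{-1}+D+\beta n\ell}\le C_n(\beta)\le\frac{2\lambda}{\varepsilon}\,q^{(\varepsilon n/4)^{1/r}},
\]
which proves (b).

For the upper bound in (c), put $\beta=\sigma\log_2n$ and fix $\eta'\in(0,\eta(\sigma))$. Take $r=\lceil\beta/2\rceil$ and $h=\lfloor\eta'\log_2n\rfloor$. By~\eqref{eq:entropy}, $N(h,r)=n^{\Phi(\eta',\sigma)+o(1)}$, and $\Phi(\eta',\sigma)<1$. Since $1-\beta/(2r+2)\ge1/(r+1)$, we have $\nu\ge1/(2r+2)$ for large $n$. Corollary~\ref{cor:finite} gives $C_n(\beta)\le n^{-\alpha\eta'+o(1)}$.

Moreover, $c_i(t,s)\ge1$ and~\eqref{eq:ends} imply $m_0(t)+m_{n-1}(t)\ge2(n-1)\ell$. Hence $C_n(\beta)\le1/((n-1)\ell)$. Letting $\eta'\uparrow\eta(\sigma)$ completes the upper bound.

For the lower bound, fix $\eta'>\eta(\sigma)$. Choose $\sigma'\in(0,\sigma)$ with $\Phi(\eta',\sigma')>1$. By~\eqref{eq:entropy}, we can fix an integer $g$ so large that $h_*=\lfloor\eta'g\rfloor$ and $r_*=\lfloor\sigma'g/2\rfloor\ge1$ satisfy
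\[
N(h_*,r_*)\ge2^g,\qquad 2(r_*+1)<\sigma g.
\]
Consider the binary tree whose internal vertices are the words of length less than $h_*$ with fewer than $r_*$ alternations. Repeating the last letter maps its leaves bijectively onto the words counted by $N(h_*,r_*)$. Deleting two sibling leaves reduces the number of leaves by one, and it increases neither the height nor the largest number of alternations. We thus obtain a tree with $2^g$ leaves, height at most $h_*$, and at most $r_*$ alternations per leaf.

Stack $w=\lceil g^{-1}\log_2n\rceil$ layers of this tree by repeatedly replacing each leaf with a copy of it. Then delete sibling leaves until $n$ leaves remain. Every leaf has $z_i\le w(r_*+1)$. By Lemma~\ref{lem:tree}, $S(t)<\sigma n\ell\log_2n$ for large $n$.

A repeater $k$ in layer $p\in\{1,\dots,w\}$, counted from the root, has $n_k\le2^{g(w-p+1)}$ and $d_k\le p\eta'g$. Hence
\[
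n_kq^{-d_k}\le2^g\,2^{gw\max\{1,\alpha\eta'\}}=O\big(n^{\max\{1,\alpha\eta'\}}\big).
\]
The height is $O(\log n)$, so Lemma~\ref{lem:tree} gives
\[
C_n(\beta)\ge1/\max_im_i(t)\ge n^{-\max\{1,\alpha\eta'\}-o(1)}.
\]
Letting $\eta'\downarrow\eta(\sigma)$ proves (c). The last statement of the theorem follows because $C_n(\beta)$ is nondecreasing in $\beta$ and $\eta(\sigma)\to\infty$ as $\sigma\to0$. \hfill$\square$

\section{Evaluation}
All values in this section are computed from the formulas above.

\subsection{One Repeater}
For $n=2$, the schedule in which the end nodes wait only for the outcome minimizes both costs and maximizes the fidelity. For every $F$ up to this maximum,
\[
C(\bK,F)=q_1\min_{i=0,1}\frac{K_i}{\lambda_i^{-1}+D_i+T_1+\ell_i}.
\]
The dependence of throughput on $F$ studied in~\cite{mai} is therefore a finite-memory effect. By Theorem~\ref{thm:scale}, long chains have a second trade-off, which remains however many memories are used.

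\subsection{Longer Chains}
Table~\ref{tab} lists several schedules for $n=64$, with the end nodes releasing their qubits as early as possible. In each of them, all links have the same depth $h$ and use $q^{-h}$ elementary pairs per E2E pair. Each staged schedule improves on the partial nesting schedule listed below it, in both holding time and depth.

\begin{table}[h]
\centering
\caption{Schedules for $n=64$ in the limit $T\to0$}
\label{tab}
\begin{tabular}{lcc}
\toprule
schedule & $S(t)/\ell$ & depth $h$\\
\midrule
all swaps simultaneous & 126 & 63\\
two stages ($d=8$) & 224 & 14\\
partial nesting, blocks of 4 links & 248 & 17\\
three stages ($d=4$) & 288 & 9\\
partial nesting, blocks of 8 links & 304 & 10\\
doubling & 384 & 6\\
\bottomrule
\end{tabular}
\end{table}

The gap grows with $n$. In our model, partial nesting~\cite{razavi} with blocks of $2^p$ links has $S(t)=(p+O(1))n\ell$ and depth $p+n2^{-p}-1$. For fixed $\beta$, its throughput is exponentially small, while the capacity is subexponential once $\beta>4$. For $\beta=\sigma\log_2n$ with $\sigma<1$, its throughput is $\exp(-\Omega(n^{1-\sigma}))$, while the capacity is polynomial.

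For linear-optical swaps, $q=1/2$. The best possible scaling $n^{-1+o(1)}$ is then reached if and only if $\sigma\ge1$, which is the holding time of doubling to leading order. With half of that budget, the capacity per memory is $n^{-\eta(1/2)+o(1)}$, where $\eta(1/2)\approx1.60$.

\section{Concluding Remarks}
For chains that use swapping only and whose end nodes wait for all outcomes, we bounded the throughput of every causal policy by a linear program over schedules. The bound is tight in the many-memory limit, outside a countable set of fidelity thresholds. On long homogeneous chains with Markovian memories, the stretched-exponential decay of the capacity changes its exponent at each even value of the holding budget. The decay becomes polynomial only at logarithmic budgets.

Several questions remain. Our achievability result takes the number of memories to infinity at fixed $n$, and it does not say how many memories suffice. Theorem~\ref{thm:scale}(b) does not identify the constant in the exponent, and it excludes the even values of $\beta$ themselves. Routes that classical signals can shortcut are not covered by Corollary~\ref{cor:net}. Finally, purification and error correction lie outside the model, and our upper bounds do not apply to protocols that use them.

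\end{document}
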